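# Polyhedral Objectives and the Complexity of Bicriterion Subtree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a rooted tree with a vector at each of its $n$ nodes, we seek a subtree that contains the root and maximizes a function $f$ of the sum of its vectors. For two criteria, Carlson and Eppstein solved this problem in $O(n\log n)$ time when $f$ is quasiconvex, and in $O(n)$ time when $f$ is a ratio with positive costs. They asked which other objectives allow such a speedup. We answer the question, for any fixed number of criteria, for all continuous semialgebraic objectives that are defined on an open convex polyhedron and are nowhere locally constant. In the algebraic model of computation, linear time is possible exactly when every sublevel set of $f$ is a convex polyhedron within the domain. Other quasiconvex objectives of this kind need $\Omega(n\log n)$ time, and the rest need $\Omega(n^2)$. For two criteria we also list all $h$ parametric optima in $O(n\log h)$ time. If $f$ is quasiconvex and semistrict (for instance, convex), we maximize it in $O(n\log\kappa)$ time by comparing its values, where $\kappa$ is the least number of halfplanes that certify the optimum. Both bounds are optimal in the algebraic model.

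## 1 Introduction

Let each node $i$ of an $n$-node rooted tree carry a vector $p_i\in\mathbb R^d$, where $d$ is fixed and the coordinates may have either sign. By a *subtree* we mean a connected set of nodes that contains the root. For a subtree $S$ write $p_S=\sum_{i\in S}p_i$. The goal is to find a subtree maximizing $f(p_S)$, where $f$ is a given function on a convex domain $D$ that is promised to contain every $p_S$. We write $f^*$ for the maximum and $P$ for the convex hull of the points $p_S$.

For example, if $p_S=(X,Y)$ records profit and cost, then $f=X/Y$ is the return on investment, and we have the Weighted Maximum-Mean Subtree Problem. For positive costs, Klau *et al.* [12] solved it in $O(n\log n)$ time, and Carlson and Eppstein [4] in $O(n)$ time.

More generally, $f$ is *quasiconvex* if all of its sublevel sets
$$K_t=\{p\in D: f(p)\le t\}$$
are convex. Its maximum is then attained at a vertex of $P$. When $d=2$, listing these vertices amounts to the Parametric Linear Maximum Subtree Problem, in which node weights depend linearly on a parameter. Carlson and Eppstein solved that problem in $O(n\log n)$ time, and Eppstein [8] extended the bound to the downsets of series-parallel partial orders. To our knowledge these are the best published bounds for weights of arbitrary sign.

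Listing the vertices in order is as hard as sorting, but finding the best one may be easier. The paper [4] ends by asking for which objectives it is easier. We answer this for the following class. Call $f$ *admissible* if $D$ is a nonempty intersection of finitely many open halfspaces, and $f$ is continuous, semialgebraic, and not constant on any nonempty open set. Call $f$ *polyhedral* if each $K_t$ is the intersection of $D$ with finitely many closed halfspaces. These halfspaces may rotate as $t$ changes, so $f$ need not be piecewise linear. Some examples follow.

- The ratio $X/Y$ on the halfplane $Y>0$ is polyhedral. Individual costs may be negative here, provided that every subtree has positive cost. The bound in [4] for that case is $O(n\log n)$.
- Suppose that a subtree yields cash flows $X_0<0$ and $X_1,\dots,X_{d-1}>0$ in successive periods. Its internal rate of return is the root $r>-1$ of $\sum_j X_j(1+r)^{-j}=0$. This objective is polyhedral.
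- The two stochastic problems of [4], minimizing $X+\sqrt Y$ and minimizing $X-Y^2$, give admissible objectives that are quasiconvex but not polyhedral.

We work in the algebraic model. Arithmetic operations and comparisons on reals take constant time, real constants are allowed, and there is no rounding operation. Inside upper bounds, $\log x$ stands for $\log_2(x+2)$.

## 2 New Results

For an admissible objective of any fixed number of criteria, we prove the following.

- If $f$ is polyhedral, an optimal subtree can be found in $O(n)$ time. This extends the linear time theorem of [4].
- If $f$ is quasiconvex but not polyhedral, $\Omega(n\log n)$ time is needed, even for stars. For $d=2$ this is tight.
- If $f$ is not quasiconvex, $\Omega(n^2)$ time is needed, even for stars. If $f$ is also defined by polynomials with rational coefficients, the problem is NP-hard.

For $d=2$, let $h$ be the number of vertices of $P$. Let $\kappa$ be the least number of closed halfplanes whose intersection contains $P$ and is contained in $K_{f^*}$. Then $\kappa\le\max(h,4)$ and $h\le 2n$. The next two results do not require $f$ to be semialgebraic.

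- All parametric optima can be listed in order in $O(n\log h)$ time, improving the $O(n\log n)$ bound of [4, 8].
- Any semistrict quasiconvex $f$ (Section 4.4) whose values can be compared in constant time can be maximized in $O(n\log\kappa)$ time. The ratio has $\kappa\le2$, so this one algorithm attains both time bounds of [4] without knowing which objective it has been given.

These two bounds are optimal as functions of $n$ and $h$, and of $n$ and $\kappa$. All of the algorithms are deterministic. They also apply to the downsets of a series-parallel order given with its decomposition.

## 3 The Multicriterion Subtree Problem

Throughout this section $f$ is admissible. We use the following standard facts about semialgebraic sets and functions [6].

1. Quantifiers can be eliminated. In particular, any fixed first-order condition on $O(1)$ reals can be tested in constant time.
2. A set can be partitioned into finitely many connected $C^2$ cells, on each of which a given function is $C^2$.
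3. A function of one variable has finitely many pieces, each constant or strictly monotone.
4. In a semialgebraic family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.
5. In a semialgebraic family of nonempty sets, a member of each set can be chosen by a semialgebraic function.

### 3.1 Hardness Without Quasiconvexity

Carlson and Eppstein reduce Subset-Sum to the ratio problem with negative costs. A similar reduction works near any strict local maximum of $f$ along a line.

**Theorem 1.** *If an admissible $f$ is not quasiconvex, maximizing it over the subtrees of a star takes $\Omega(n^2)$ time. If $f$ is also defined over the rationals, the problem is NP-hard for rational inputs.*

*Proof.* For $p,e\in\mathbb R^d$ put $g(\tau)=f(p+\tau e)$. Since $f$ is semialgebraic and nowhere locally constant, it has a nonzero gradient outside a null set. By Fubini's theorem, for almost all $(p,e)$ the derivative of $g$ is nonzero almost everywhere. The pairs for which $g$ is constant on some interval thus form a semialgebraic null set, and such a set is nowhere dense.

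The pairs for which $g$ is defined on $[0,1]$, and somewhere in this interval exceeds both $g(0)$ and $g(1)$, form a nonempty open set. We may therefore fix a rational pair of this kind for which $g$ is constant on no interval. By piecewise monotonicity, there are a point $\tau_0$ and a rational $\rho>0$ such that $g$ strictly increases on $[\tau_0-\rho,\tau_0]$ and strictly decreases on $[\tau_0,\tau_0+\rho]$.

Deciding whether some subset of $n$ reals $a_i$ sums to $1$ takes $\Omega(n^2)$ algebraic steps [1]. Put $\delta=\rho/(1+\sum|a_i|)$, and form a star with root vector $p+(\tau_0-\delta)e$ and leaf vectors $\delta a_ie$. Every subtree sum is $p+\tau e$ with $|\tau-\tau_0|\le\rho$. The optimum has $\tau=\tau_0$ exactly when the desired subset exists.

For NP-hardness, take positive integers $a_i$ and a positive target $U$, and put $\delta=\rho/(1+2U+2\sum a_i)$. Binary search finds, in polynomial time, consecutive multiples $\tau^-\le\tau_0<\tau^+$ of $\delta$. Let $\tau_1$ be one of these two with the larger value of $g$. Give the root the vector $p+(\tau_1-2\delta U)e$ and the leaves the vectors $2\delta a_ie$.

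A set $I$ of leaves now gives $\tau=\tau_1+2\delta(\sum_{i\in I}a_i-U)$, which is within $\rho$ of $\tau_0$. If $\tau\ne\tau_1$, then $\tau$ lies outside $[\tau^-,\tau^+]$, so $g(\tau)<g(\tau_1)$. An optimal subtree therefore solves the Subset-Sum instance. ∎

### 3.2 Formulas and a Decision Algorithm

A *formula* is a binary expression tree whose leaves are points and whose operations are union $\cup$ and Minkowski sum $+$. Its *size* is its number of leaves. A *selection* is the set of leaves reached from the root by taking both children at each sum and one child at each union. The formula *generates* the sums of its selections.

The subtree sums are generated by the formula of size $2n-1$ defined by
$$\Phi_i=\{p_i\}+\sum_{c\text{ a child of }i}\bigl(\{0\}\cup\Phi_c\bigr),$$
and its selections correspond to the subtrees. Downsets of series-parallel orders also have formulas of linear size [8]. Our algorithms use only the formula.

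A generated point that maximizes a given linear function can be found bottom-up in linear time. We add the two maximizers at a sum and take the better one at a union.

The next lemma combines a standard tree partition, in the manner of Frederickson [10], with Brent's method of rewriting expressions [2].

**Lemma 1.** *Let $s>m\ge2$. In $O(s)$ time, a formula of size $s$ can be rewritten as an outer formula with at most $20s/m$ leaves, each leaf being an inner formula of size at most $m$. Apart from added zero leaves, the selections are unchanged.*

*Proof.* Traverse the expression tree in postorder. Whenever more than $m$ nodes remain in the subtree of the current node, mark that node and remove its subtree. This marks at most $2s/m$ nodes, all of them internal. Let $E$ consist of the marked nodes, their pairwise lowest common ancestors, and the root. Then $|E|\le4s/m+1\le5s/m$.

Deleting $E$ from the original tree leaves at most $2|E|$ components, each with at most $m$ nodes. A component has at most one child in $E$, since it would contain the lowest common ancestor of two such children. A component with no child in $E$ becomes an inner formula.

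Now suppose that a component has a child in $E$, with value $Z$. Each step on the path from this child to the top of the component takes a sum or a union with a subformula $R$ of the component. We keep the current value in the form $A\cup(B+Z)$, starting from $A=\emptyset$ and $B=\{0\}$. A sum replaces $(A,B)$ by $(A+R,B+R)$, and a union replaces it by $(A\cup R,B)$. Empty terms are simplified away.

These steps preserve selections, and each $R$ occurs at most once in $A$ and at most once in $B$. Thus $A$ and $B$ have size at most $m$, and they become inner formulas. There are at most $4|E|$ inner formulas in all. ∎

**Lemma 2.** *If $f$ is polyhedral, there are a constant $r$ and semialgebraic maps $u_j:\mathbb R\to\mathbb R^d$ and $b_j:\mathbb R\to\mathbb R$ such that, for every $t$,*
$$K_t=\{p\in D:\langle u_j(t),p\rangle\le b_j(t)\text{ for }j=1,\dots,r\}.$$

*Proof.* Membership in $K_t$ is determined by the signs of finitely many polynomials $g_i(t,p)$. Let $\Delta$ be the sum of their degrees.

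For $t>\inf f$ the set $K_t$ has nonempty interior. Take a minimal set of halfspaces that cuts it out of $D$. Each bounding hyperplane has a relatively open piece on the boundary of $K_t$. At every point of this piece, one of those polynomials $g_i(t,\cdot)$ that are not identically zero must vanish. Their product therefore vanishes on the whole hyperplane, so there are at most $\Delta$ hyperplanes.

For $t<\inf f$ the set is empty, and at most one further value of $t$ remains. Hence a constant number $r$ of inequalities always suffices. We pad with the inequality $0\le0$ and apply semialgebraic choice. ∎

This gives a decision algorithm. We have $f^*\le t$ exactly when, for every $j$, the maximum of $\langle u_j(t),\cdot\rangle$ over $P$ is at most $b_j(t)$.

### 3.3 Previous Linear Time Algorithms

The algorithm of [4] for ratios is an instance of prune-and-search [13]. It tests a median ratio, narrows an interval around the optimum, and simplifies the tree for that interval. Fernández-Baca and Slutzki [9] give linear time parametric searches on graphs of bounded treewidth.

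We follow the same plan, with two changes. The test directions $u_j(t)$ move along semialgebraic curves. Also, there are $r$ of them, and we do not know which one will expose the optimum. We therefore keep $r$ formulas and simplify them against one shared interval.

### 3.4 Finding the Optimal Subtree for a Polyhedral Objective

The algorithm is outlined in Listing 1. It maintains an open interval $I=(lo,hi)$ with $lo<f^*\le hi$, and formulas $\Phi_1,\dots,\Phi_r$. Each $\Phi_j$ generates only subtree sums, and for every $t\in I$ it generates a maximizer of $\langle u_j(t),\cdot\rangle$ over $P$. For $t\in I$, the decision algorithm can therefore use these formulas in place of the original one.

For each ordered pair $p,p'$ of points generated by an inner formula of $\Phi_j$, we call the boundary points of the set $\{t:\langle u_j(t),p-p'\rangle>0\}$ *critical values* of that inner formula. They are counted with multiplicity.

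> 1. Set $m=42$ and $I=\mathbb R$. Let every $\Phi_j$ be the original formula.
> 2. While the largest formula $\Phi_j$ has size $s>m$:
>    - (a) Rewrite $\Phi_j$ by Lemma 1 and list the critical values of its inner formulas.
>    - (b) While more than $s/m^2$ of these values lie in $I$, apply the decision algorithm to the median $t$ of those in $I$. Set $hi=t$ if $f^*\le t$, and $lo=t$ otherwise.
>    - (c) Replace each inner formula that has no critical value in $I$ by one of its generated points that maximizes $\langle u_j(t),\cdot\rangle$ throughout $I$.
> 3. Return the best point generated by any remaining formula.

Listing 1: Maximizing a polyhedral objective.

**Lemma 3.** *The returned point has value $f^*$.*

*Proof.* If an inner formula has no critical value in $I$, the order of its points in direction $u_j(t)$ is the same for all $t\in I$. Step 2(c) is thus well defined and preserves the invariants.

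At termination, take any $t$ with $lo<t<f^*$. For some $j$, the maximum of $\langle u_j(t),\cdot\rangle$ over $P$ exceeds $b_j(t)$. The formula $\Phi_j$ generates a subtree sum $q$ attaining this maximum, and $f(q)>t$ by Lemma 2. Since $t$ may be arbitrarily close to $f^*$, the best generated point is optimal. ∎

**Theorem 2.** *For every admissible polyhedral objective of a fixed number of criteria, an optimal subtree can be found in $O(n)$ time.*

*Proof.* An inner formula generates at most $2^m$ points, so by uniform boundedness it has $O(1)$ critical values. We represent a critical value by $j$, the vector $p-p'$, and its index among the boundary points. Comparing two such values, or testing a linear inequality in direction $u_i(t)$ at one of them, is a fixed first-order condition on $O(1)$ reals. So are the tests in steps 2(c) and 3. Each takes constant time.

Let $N$ be the total size of the formulas. Step 2(b) starts with $O(s)$ critical values, and each test at least halves the number in $I$. It makes $O(1)$ tests, so with linear time selection an iteration takes $O(N)$ time.

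After step 2(c), at most $s/m^2$ inner formulas have not been replaced by points. The new size of $\Phi_j$ is at most $20s/m+s/m=s/2$. Since $s\ge N/r$, each iteration multiplies $N$ by at most $1-1/(2r)$, and the total time is $O(n)$.

To recover the subtree, store with each replacement point the selection that produced it. Undoing the iterations in reverse order gives a selection of the original formula within the same time bound. ∎

## 4 The Parametric and Bicriterion Subtree Problems

Now let $d=2$, and drop the assumption that $f$ is admissible. We use the following result of Eppstein [8, Corollary 1 and Section 4]. The convex hull of the points generated by a planar formula of size $s$ has at most $s$ vertices, and it can be constructed in $O(s\log s)$ time. We will apply this only to small formulas.

### 4.1 Characterization

For a direction $u$, let $p(u)$ be the vertex of $P$ that maximizes $\langle u,\cdot\rangle$. Ties are broken by maximizing in the direction obtained by turning $u$ counterclockwise through a right angle. This lexicographic maximum can also be computed bottom-up in a formula. In particular, a subtree with sum $p(u)$ can be recovered from $u$ in $O(n)$ time.

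An *arc* $J=[u,u']$ is a counterclockwise interval of directions with angle in $(0,\pi/2]$. Its *apex* $a$ is the point where the supporting lines of $P$ with outer normals $u$ and $u'$ meet. The triangle $p(u),a,p(u')$ is familiar from the method of Eisner and Severance [7] and from sandwich approximation [3]. Part (iii) below relates it to $\kappa$.

**Lemma 4.** *Let $J=[u,u']$ have apex $a$, and let $v$ be interior to $J$.*

*(i) The vertex $p(v)$ lies in the triangle $p(u),a,p(u')$.*

*(ii) If $a\in P$, then $p(v)=a$.*

*(iii) A closed halfplane that contains $P$ also contains $a$, unless its outer normal is interior to $J$.*

*Proof.* Give a point $q$ the coordinates $(\langle u,q-a\rangle,\langle u',q-a\rangle)$. Then $a$ is the origin and $P$ lies in the nonpositive quadrant. We have $p(u)=(0,-\beta)$ and $p(u')=(-\alpha,0)$ for some $\alpha,\beta\ge0$. A direction $\mu u+\nu u'$ is interior to $J$ exactly when $\mu,\nu>0$. Part (ii) is now immediate.

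For (i), write $v=\mu u+\nu u'$ and $p(v)=(-\xi,-\zeta)$. By optimality, $\mu\xi+\nu\zeta\le\min(\mu\alpha,\nu\beta)$. If the right side is zero then $p(v)=a$. Otherwise $\xi/\alpha+\zeta/\beta\le1$, which places $p(v)$ in the triangle.

For (iii), let the outer normal be $\mu u+\nu u'$. If $\mu\le0$, then $p(u')$ is at least as far as $a$ in this direction. If $\nu\le0$, the same holds for $p(u)$. ∎

### 4.2 Splitting Arcs

A formula *represents $P$ on $J$* if, for every $v\in J$, the maximum of $\langle v,\cdot\rangle$ over its generated points equals the maximum over $P$. The face of a polygon in direction $v$ is determined by these maxima in nearby directions. Such a formula therefore yields the correct vertex $p(v)$ for every $v$ interior to $J$.

**Lemma 5.** *Suppose that a formula of size $s>m\ge2$ represents $P$ on $J$. In $O(s\log m)$ time we can split $J$ into at most $m$ subarcs and compute:*

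- *the vertex $p(v)$ for each new endpoint $v$, and for one interior direction $v$ of each subarc;*
- *for each subarc, a formula of size at most $40s/m$ that represents $P$ on it.*

*Proof.* Apply Lemma 1 and construct the hull of every inner formula, in $O(s\log m)$ time in total. These hulls have at most $20s$ edge normals. Among the normals interior to $J$, find the $m$-quantiles by recursive selection, again in $O(s\log m)$ time, and split $J$ there. The interior of each subarc then contains at most $20s/m$ normals.

To compute one vertex $p(v)$, do a binary search in each inner hull and evaluate the outer formula. This takes $O((s/m)\log m)$ time, and there are at most $2m$ directions to treat.

For each subarc, copy the outer formula. Replace each inner formula by the union of those vertices of its hull that are extreme in some direction interior to the subarc. By continuity, the maxima are unchanged on the whole subarc. An inner hull contributes at most one vertex more than its number of edge normals interior to the subarc, so the size is at most $20s/m+20s/m$. The required vertices are located by binary search, and all the copies are built in $O(s\log m)$ time. ∎

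Both of our algorithms use the search in Listing 2, which has a *width* $w\ge2$. They differ in the rule used in step 2(c). Every vertex is recorded together with a direction that yields it.

> 1. Set $m=80w$. Make the four quadrants *live* arcs, each with the original formula. Record $p(u)$ at their endpoints.
> 2. While there is a live arc:
>    - (a) *Finish* each live arc whose formula has size at most $m$. To do so, construct the hull of the formula and record, in order, the vertices that are extreme in directions interior to the arc.
>    - (b) Split every other live arc by Lemma 5, and record the vertices computed.
>    - (c) Choose at most $w$ of the new subarcs as the next live arcs. *Drop* the rest.

Listing 2: Search of width $w$.

**Lemma 6.** *If step 2(c) takes time linear in the number of new subarcs, the search takes $O(n\log w)$ time. It creates $O(n)$ arcs and records $O(n)$ vertices.*

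*Proof.* Let $N$ be the total size of the live formulas. Initially $N=O(n)$. An iteration takes $O(N\log m)$ time and produces $O(N)$ arcs and vertices. Each new formula has size at most $40N/m=N/(2w)$, and at most $w$ of them are kept. Hence $N$ is at least halved in each iteration. ∎

At termination the finished and dropped arcs tile the circle of directions. Each vertex of $P$ equals $p(v)$ for an open set of directions $v$, and hence for some $v$ interior to one of these arcs.

We do not know the right width in advance. Following Chan's convex hull algorithm [5], which also precomputes the hulls of small groups, we try $w=2,4,16,\dots$, squaring each time. If every width $w\ge k$ succeeds, the total time is $O(n\log k)$.

### 4.3 Solving the Parametric Linear Maximum Subtree Problem

In step 2(c), keep the subarcs $[u,u']$ with $p(u)\ne p(u')$. If there are more than $w$ of them, abandon this width.

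**Theorem 3.** *For weights of arbitrary sign, the $h$ vertices of $P$ can be listed in order in $O(n\log h)$ time.*

*Proof.* If $p(u)\ne p(u')$, then $(u,u']$ contains an edge normal of $P$. At most $h$ subarcs in an iteration have this property, so no width $w\ge h$ is abandoned.

On a dropped arc the triangle of Lemma 4 is the single point $p(u)$, so there is no other vertex to report. On a finished arc we know all the vertices in order. Keep the arcs in a circular list, concatenate their vertices at the end, and delete consecutive repetitions. By Lemma 6 this takes $O(n)$ further time. ∎

In the formulation of [4], node $i$ has weight $a_i\lambda+b_i$ for $0\le\lambda<\infty$. The directions $(\lambda,1)$ fill one quadrant. If we start from that quadrant alone, the same proof applies with $h$ equal to the number of linear pieces in the output.

### 4.4 Solving Bicriterion Problems

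A quasiconvex $f$ is *semistrict* if $f(p)<f(q)$ implies $f(z)<f(q)$ for all $z$ strictly between $p$ and $q$. Convex functions are semistrict.

So are admissible quasiconvex functions. Suppose instead that $f(p)<f(q)=f(z)$. Then $f\le f(q)$ on the convex hull of $q$ and a small disk around $p$, and this hull is a neighborhood of $z$. The convex set $\{f<f(q)\}$ misses $z$, so it lies on one side of a line through $z$. Hence $f$ is constant on an open half-disk, a contradiction.

Set $f=+\infty$ outside $D$, and assume that two values of $f$ can be compared in constant time. In step 2(c), use linear time selection to keep the $w$ subarcs whose apexes have the largest values of $f$, or all of them if there are fewer than $w$. At termination, *accept* the best recorded vertex if no dropped arc has an apex of greater value. Otherwise go on to the next width.

**Theorem 4.** *A semistrict quasiconvex objective of two criteria, whose values can be compared in constant time, can be maximized in $O(n\log\kappa)$ time.*

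*Proof.* An unrecorded vertex lies in the triangle of a dropped arc, by Lemma 4(i). Two corners of this triangle are recorded vertices, and the third is the apex. By quasiconvexity, an accepted vertex is therefore optimal. It remains to show that every width $w\ge\kappa$ leads to acceptance.

Take $\kappa$ halfplanes whose intersection lies between $P$ and $K_{f^*}$. If an arc has an apex of value greater than $f^*$, then by Lemma 4(iii) one of their outer normals is interior to the arc. In each iteration there are at most $\kappa$ such subarcs, and all of them are kept. Thus every dropped apex has value at most $f^*$, and it suffices to prove that some recorded vertex has value $f^*$.

Suppose not. An optimal vertex $q$ then lies in the triangle of a dropped arc $[u,u']$, whose apex $a$ has $f(a)\le f^*$. So $q$ lies on a segment from $a$ to some point $z$ between $p(u)$ and $p(u')$. Both of these vertices are recorded, so $f(z)<f^*$. Quasiconvexity forces $f(a)=f^*$, and semistrictness then forces $q=a$. By Lemma 4(ii), $q$ is the vertex that was recorded for an interior direction of this arc. This is a contradiction. ∎

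## 5 Optimality of the Time Bounds

The lower bound in [4] relies on the order of the output, so it does not apply to finding a single optimum. A different argument gives a lower bound whenever a sublevel set has a curved piece of boundary.

**Lemma 7.** *Let $f$ be admissible and quasiconvex but not polyhedral, in any dimension $d$. Then there are a value $t$, an affine plane with coordinates $(X,Y)$, and an open disk $N\subseteq D$ around the origin of that plane, such that*
$$K_t\cap N=\{(X,Y)\in N: X\le\varphi(Y)\},$$
*where $\varphi$ is $C^2$ and strictly concave, and $\varphi(0)=0$.*

*Proof.* Choose a sublevel set $K=K_t$ that is not cut out of $D$ by finitely many closed halfspaces. It is closed in $D$, so its affine hull $L$ has dimension $e\ge2$. Let $\Sigma$ be the boundary of $K$ within $L\cap D$. It is semialgebraic and, by convexity, a topological manifold of dimension $e-1$. Partition it into finitely many connected $C^2$ cells. The cells of dimension $e-1$ are open in $\Sigma$, and their union is dense.

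Suppose that each of these cells lies in a hyperplane of $L$. The hyperplanes then support $K$ and cover $\Sigma$. A segment from a relative interior point of $K$ to a point $x\in(L\cap D)\setminus K$ crosses $\Sigma$ before it reaches $x$. So one of the hyperplanes cuts $x$ off from $K$. This contradicts the choice of $K$.

Some cell therefore has a point with nonzero normal curvature in some tangent direction. Take this point as the origin, the outer normal within $L$ as the $X$-axis, and that tangent direction as the $Y$-axis. Then $\varphi''(0)<0$, and any sufficiently small disk will do. ∎

We use Ben-Or's theorem [1]: an algebraic computation tree that decides membership in a subset of $\mathbb R^M$ with $C$ connected components has depth at least $c\log C-O(M)$, for an absolute constant $c>0$. As in the lower bound of Kirkpatrick and Seidel for convex hulls [11], the components will correspond to permutations of a multiset. The inputs with $f^*\le t$ form a convex set, so we first intersect this set with a sphere to disconnect it.

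**Theorem 5.** *Let $f$ be admissible and quasiconvex but not polyhedral. For all sufficiently large $k$ and all $n\ge2k$, every algorithm that maximizes $f$ takes $\Omega(n\log k)$ time on some $n$-node star for which $P$ is a polygon with at most $4k$ vertices.*

*Proof.* We work in the plane of Lemma 7, taking the root vector as a point of the plane and the leaf vectors parallel to it. Let $q=\lfloor n/k\rfloor-1$, so that $kq\ge n/3$.

Choose $\alpha_1<\dots<\alpha_k$, and put $c_j=(\varphi(\alpha_j),\alpha_j)$ and $\sigma_j=\varphi'(\alpha_j)$. The $\sigma_j$ strictly decrease. Take the $\alpha_j$ so close to zero that $\|c_1\|+\sum_j\|c_{j+1}-c_j\|$ is less than the radius of $N$.

For small $\eta>0$, let $c'_j=c_j+q\eta(\sigma_j,1)$, a point on the tangent at $c_j$. Let $\gamma\ge0$ be the largest value of $X-\varphi(Y)$ at the points $c'_j$. Then $\gamma/\eta\to0$ as $\eta\to0$. For $s\in\mathbb R^{kq}$, form a star with

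- root vector $c_1-(\gamma,0)$,
- *long* leaves $c_{j+1}-c'_j$ for $1\le j<k$,
- *short* leaves $\eta(s_i,1)$ for $1\le i\le kq$,

and enough zero leaves to make $n$ nodes.

Let $\sigma\in\mathbb R^{kq}$ contain $q$ copies of each $\sigma_j$, and let $\Pi$ be the set of its permutations. Define the sphere
$$Z=\Bigl\{s:\ \sum_i s_i=q\sum_j\sigma_j,\ \ \|s\|=\|\sigma\|\Bigr\}.$$
For small $\eta$, all subtree sums lie in $N$ for every $s\in Z$. Call $s\in Z$ *good* if its star has $f^*\le t$.

*Every $s\in\Pi$ is good.* For small $\eta$, the $j$th long leaf has positive $Y$-coordinate, and its ratio $X/Y$ lies strictly between $\sigma_{j+1}$ and $\sigma_j$. The boundary of $P$ on the side of large $X$ is traced by adding the nonzero leaves in decreasing order of this ratio. It is therefore the chain $c_1,c'_1,c_2,\dots,c'_k$, shifted by $(-\gamma,0)$. The vertices of this chain satisfy $X\le\varphi(Y)$, and by concavity so does all of $P$. The leaves have $2k-1$ distinct directions, so $P$ has fewer than $4k$ vertices.

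*Every good $s$ is close to $\Pi$.* Let $I$ be a nonempty set of short leaves, and let $j=\lceil|I|/q\rceil$. The subtree consisting of the root, $I$, and the first $j-1$ long leaves has sum
$$c_j-(\gamma,0)+\eta\Bigl(\sum_{i\in I}s_i-q\sum_{l<j}\sigma_l,\ \ |I|-(j-1)q\Bigr).$$
If $s$ is good, this point satisfies the tangent inequality $X\le\varphi(\alpha_j)+\sigma_j(Y-\alpha_j)$. Hence
$$\sum_{i\in I}s_i\le q\sum_{l<j}\sigma_l+\bigl(|I|-(j-1)q\bigr)\sigma_j+\gamma/\eta.$$

Apart from $\gamma/\eta$, the right side is the sum of the $|I|$ largest entries of $\sigma$. Without that error term, these inequalities and the prescribed total define the convex hull of $\Pi$, by Rado's theorem [14]. This hull meets the sphere $Z$ only in $\Pi$. Fix disjoint open balls around the points of $\Pi$. Since $Z$ is compact, we can fix $\eta$ so small that every good $s$ lies in one of these balls.

Now suppose that an algorithm takes at most $T$ steps on the stars with $s\in\Pi$. Given $s$, test whether $s\in Z$ and reject if not. Otherwise run the algorithm on its star for $T$ steps. Accept if it halts with a subtree $S$ satisfying $f(p_S)\le t$.

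This procedure is an algebraic computation tree of depth $O(T+n)$. It accepts every point of $\Pi$, and it accepts only good points. Its accepted set therefore has at least $|\Pi|\ge(k!)^q$ components. Ben-Or's theorem gives $T=\Omega(n\log k)$ for sufficiently large $k$. ∎

For $d=2$ these stars have $h\le4k$ and $\kappa\le4k$. So Theorem 4 is optimal for each objective covered by Theorem 5. Theorem 3 is optimal as well, since the best of the listed vertices gives an optimal subtree in $O(n)$ further time. Taking $k=\lfloor n/2\rfloor$ and combining Theorems 1, 2, 3 and 5 completes the classification.

**Corollary 1.** *In the algebraic model, an admissible objective of a fixed number of criteria can be maximized over subtrees in $O(n)$ time if and only if it is polyhedral. For two criteria, every other admissible quasiconvex objective has complexity $\Theta(n\log n)$.*

In particular, the $O(n\log n)$ bounds of [4] for minimizing $X+\sqrt Y$ and $X-Y^2$ are optimal in the worst case. Our lower bounds do not apply to algorithms that use the bits of integer inputs. For three or more criteria they also leave open the exact complexity of quasiconvex objectives that are not polyhedral.
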